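# The Free Energy Formula in Stochastic Environments: Singular Learning Theory without a Variance Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Elliott et al. (2026) proved Watanabe's free energy formula for a generalized posterior over policies. They assume that no trajectory earns more than the optimal expected return, and that a relative finite variance condition holds. We remove both hypotheses and allow experience to be collected adaptively. For every finite partially observable Markov decision process we expand the free energy at every local minimum of the regret. A rational invariant $\theta\in[0,1]$ decides the form of the expansion, and the classical formula holds if and only if $\theta\ge1/2$. Below this value a term of order $n^{(1-2\theta)/(2-2\theta)}$ appears, and the data select the coefficient of $\log n$ from a finite list. We also find, up to a logarithm, the temperature at which estimation of the learning coefficient fails. For i.i.d. data we obtain an expansion on arbitrary sample spaces, which covers the nonrenormalizable models left open by Watanabe (2010).

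## 1 Introduction

Which policies does a Bayesian learner favor when its rewards depend on luck? For environments without luck, Elliott et al. (2026) answer this question using singular learning theory (SLT): the posterior weighs the regret of a policy against its complexity, measured by the local learning coefficient (LLC). Their theorem requires every trajectory to have non-negative regret. This excludes any environment in which an optimal agent has a random return from a given initial state. They ask whether the restriction can be lifted (their §7.3.2).

The obstacle also arises in supervised learning. SLT assumes that the variance of the excess loss is bounded by a multiple of its mean. Watanabe (2010) gave an example in which this fails and a term of order $n^{1/3}$ appears. Nagayasu and Watanabe (2020) found a term of order $n^{1/2}$ when there are finitely many optimal distributions. Both papers leave the general case open.

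We treat the general case. Our contributions are as follows.

1. In Section 3 we define the posterior for **adaptively collected experience**, such as the trajectories seen during policy gradient training. The policy network may use ReLU and max pooling.
2. In Section 4 we give **a free energy formula with no positivity or variance hypothesis**. We show that the variance condition is necessary as well as sufficient for the classical formula, and we identify the critical temperature exponent for LLC estimation.
3. In Section 5 we derive **consequences for stochastic environments**. The classical formula survives at an optimal policy when optimal actions are unique. When they are tied, the posterior can prefer the more complex of two optimal phases.
4. In Appendix A we prove these results in a setting that includes supervised learning, and we extend them to **infinite sample spaces**.

## 2 Background

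We recall the classical formula and then fix notation for reinforcement learning (RL).

### 2.1 Singular Learning Theory and the Variance Condition

Let $w_0$ minimize a population loss $G$ on a compact region $U\subset\mathbb R^d$, and let $\varphi$ be a prior density. Put $K=G-G(w_0)$. The *learning coefficient* $\lambda$ and *multiplicity* $m$ of $U$ are defined by
$$Z^0(N):=\int_Ue^{-NK(w)}\varphi(w)\,dw\sim c_0N^{-\lambda}(\log N)^{m-1}\qquad(N\to\infty).\tag{1}$$
For analytic $K$ these are the real log canonical threshold and its multiplicity. For a small ball $U$ around $w_0$, the number $\lambda$ is the LLC.

Let $G_n$ be the empirical loss of $n$ samples. The *free energy* at inverse temperature $\beta$ is
$$F_{n,\beta}(U)=-\log\int_Ue^{-n\beta G_n(w)}\varphi(w)\,dw.$$
Watanabe (2009, 2018) proved
$$F_{n,\beta}(U)=n\beta G_n(w_0)+\lambda\log n-(m-1)\log\log n+O_P(1)\tag{2}$$
under *relative finite variance*: the excess loss of one sample has second moment at most $CK(w)$.

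### 2.2 Reinforcement Learning Preliminaries

Fix a finite partially observable Markov decision process with episodes of bounded length. Let $\mathcal T$ be its finite set of reachable trajectories. A policy $\pi_w$ gives the trajectory law
$$q_w(\tau)=q_{\rm env}(\tau)\prod_t\pi_w(a_t\mid o_{t-1}).$$
The regret of a trajectory is $g(\tau)=V^*(s_0)-R(\tau)$, where $R(\tau)$ is its discounted return and $V^*(s_0)$ is the optimal value of its initial state. Set
$$G(w)=\sum_\tau q_w(\tau)g(\tau).$$
We allow $g$ to take both signs, and the model need not contain an optimal policy.

## 3 Bayesian Reinforcement Learning with Adaptive Experience

Throughout, "subanalytic" means globally subanalytic.

**Assumption 3.1.** The set $U$ is compact, subanalytic, and equal to the closure of its interior. The point $w_0$ minimizes $G$ on $U$. The functions $w\mapsto\pi_w(a\mid o)$ and the prior density $\varphi>0$ are continuous and subanalytic on $U$.

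For example, $U$ may be a small closed ball around any local minimum, or an entire box of parameters. Analytic policies qualify. So do softmax policies whose logits are computed with ReLU and max pooling.

**Assumption 3.2.** The trajectories $\tau_1,\tau_2,\dots$ are adapted to a filtration $(\mathcal F_i)$. The conditional law $b_i$ of $\tau_i$ given $\mathcal F_{i-1}$ satisfies $b_i(\tau)\ge b_{\min}$ for all $i$ and $\tau$, where $b_{\min}>0$ is a constant.

This is automatic if $b_i=q_{w_i}$ for a softmax policy and the $w_i$ stay in a fixed compact set. The $w_i$ may be computed from earlier trajectories in any way, and they need not converge. The proof of Elliott et al. uses independent trajectories and a convergent behavior sequence.

We use their importance sampling estimator
$$G_n(w)=\frac1n\sum_{i=1}^n\frac{q_w(\tau_i)}{b_i(\tau_i)}\,g(\tau_i).$$
Write $\mathbb E_n^\beta$ for expectation under the generalized posterior on $U$, whose density is proportional to $e^{-n\beta G_n}\varphi$. Define the *overfitting gain* and the *LLC estimator* by
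$$\Delta_n=n\Big(G_n(w_0)-\min_UG_n\Big),\qquad \hat\lambda_n=n\beta\,\mathbb E_n^\beta\big[G_n(w)-G_n(w_0)\big].$$

The data enter $G_n$ only through the weighted counts
$$\chi_n(\tau)=\frac1n\sum_{i=1}^n\frac{\mathbf 1[\tau_i=\tau]}{b_i(\tau)}.$$
Let $E\subset\mathbb R^{\mathcal T}$ be the subspace of vectors with coordinate sum zero, and let $a_n>0$ be the average coordinate of $\chi_n$. The *noise vector* $\xi_n\in E$ is defined by
$$\chi_n=a_n\big(\mathbf 1-n^{-1/2}\xi_n\big).\tag{3}$$

## 4 The Free Energy Formula

In this section we state the main theorem. It involves one new invariant, which compares the scale of the sampling noise with the excess regret.

**Definition 4.1.** Let $\sigma(w)=\sum_\tau|g(\tau)|\,|q_w(\tau)-q_{w_0}(\tau)|$. The *fluctuation exponent* $\theta$ is the largest number in $[0,1]$ such that $\sigma\le CK^\theta$ on $U$ for some $C$, with $0^0=1$. Put
$$\kappa=\frac{1-2\theta}{2-2\theta}\le\frac12.$$
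If $\theta=1$, set $\kappa=-\infty$ and $n^\kappa=0$.

The exponent exists and is rational (Lemma A.4). It does not depend on the behavior policies. The second moment in the relative finite variance condition is comparable to $\sigma^2$, so that condition says exactly that $\theta\ge1/2$.

**Theorem 4.2.** *Suppose Assumptions 3.1 and 3.2 hold.*

1. *Asymptotics of the posterior.* There are finitely many disjoint open sets $\mathcal C_j\subset E$, called *chambers*, together with rationals $\lambda_j\ge0$, integers $m_j\ge1$ and continuous functions $c_j:\mathcal C_j\times(0,\infty)\to(0,\infty)$. None of these depends on the behavior policies. With probability tending to one, $\xi_n$ lies in some chamber $\mathcal C_J$, and for fixed $\beta>0$,
$$F_{n,\beta}(U)=n\beta G_n(w_0)-\beta\Delta_n+\lambda_J\log n-(m_J-1)\log\log n-\log c_J(\xi_n,\beta)+o_P(1).\tag{4}$$
There are also a finite set $\mathcal R$ of rationals in $(0,\kappa]$ and functions $A_r$, continuous on the chambers, such that
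$$\Delta_n=\sum_{r\in\mathcal R}A_r(\xi_n)\,n^r+O_P(1).\tag{5}$$

2. *Order of the overfitting gain.* If $\theta<1$, then $\Delta_n=O_P(n^\kappa)$, and $\liminf_n\mathbb P(\Delta_n\ge cn^\kappa)>0$ for some $c>0$. If $\theta=1$, then $\mathbb P(\Delta_n=0)\to1$.

3. *Scope of the classical formula.* Formula (2) holds if and only if $\theta\ge1/2$. If $\theta\ge1/2$, every pair $(\lambda_j,m_j)$ equals $(\lambda,m)$. If $\theta<1/2$, every $\lambda_j$ is at least $(1-\kappa)\lambda$.

4. *Expectation of the total loss.* Let $\beta=\beta(n)$ satisfy $n\beta\to\infty$. If $\beta n^\kappa\to0$, then
$$\hat\lambda_n=\lambda+o_P(1),\qquad F_{n,\beta}(U)=n\beta G_n(w_0)-\log Z^0(n\beta)+o_P(1).$$
If $\beta n^\kappa/\log n\to\infty$, then $\liminf_n\mathbb P(\hat\lambda_n\le-c\beta n^\kappa)>0$ for some $c>0$.

The two conclusions of the main theorem of Elliott et al. correspond to the case $\theta\ge1/2$ of parts (3) and (4).

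If $b_i$ converges in probability to a deterministic limit, the martingale central limit theorem shows that $\xi_n$ converges in law to a nondegenerate Gaussian on $E$. Every chamber then has positive limiting probability, and $(\lambda_J,m_J,c_J(\xi_n,\beta))$ converges in law.

The proof is in Appendix A. We regard $G_n$ as a member of a subanalytic family indexed by the noise, and expand the evidence uniformly away from the walls of the chambers. We then show that no sampling rule satisfying Assumption 3.2 can hold the noise near a wall. Theorem A.1 gives the extension to infinite sample spaces.

## 5 Implications of the Free Energy Formula

We first read off $\theta$ from the decision problem in three common situations. We then show by example that the new terms occur.

### 5.1 Stochastic Transitions

**Proposition 5.1.**

(a) If $g\ge0$ and $G(w_0)=0$, then $\theta=1$.

(b) Suppose the process is fully observed, with arbitrary transitions, and has a unique optimal action at each time and nonterminal state. If $\pi_{w_0}$ is optimal among all time-dependent policies, then $\theta=1$.

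(c) We have $\theta=0$ if and only if some minimizer $w\in U$ of $G$ has $gq_w\ne gq_{w_0}$.

*Proof.* (a) Here $gq_{w_0}=0$, so $\sigma=K$.

(b) Let $\mathcal D$ be the set of trajectories containing a suboptimal action. Let $\delta>0$ be a lower bound for the positive gaps $V_t^*(s)-Q_t^*(s,a)$ between optimal values and optimal action values, discounted from time zero. Telescoping the Bellman equation gives
$$K(w)=\mathbb E_{q_w}\sum_t\big(V_t^*(s_{t-1})-Q_t^*(s_{t-1},a_t)\big)\ge\delta\,q_w(\mathcal D).$$
On $\mathcal D$ we have $q_{w_0}=0$, and off $\mathcal D$ we have $q_w\le q_{\rm env}=q_{w_0}$. Hence $\|q_w-q_{w_0}\|_1=2q_w(\mathcal D)$, and $\sigma\le2\|g\|_\infty K/\delta$.

(c) This is the last assertion of Lemma A.4(a). ∎

In case (b), the classical formula holds and $\hat\lambda_n$ is consistent whenever $n\beta\to\infty$. Stochastic transitions alone therefore do not disturb the theory. In case (c), the free energy has a term of order $\sqrt n$.

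### 5.2 The New Terms in a Three-Action Problem

An agent chooses one of three actions. *Safe* returns $1$. *Quit* returns $0$. *Gamble* leads to one of two equally likely states, with returns $2$ and $0$.

Let $x(w)$ and $y(w)$ be the probabilities of gambling and quitting, so that $G=y$. Take $x(w_0)=1/3$, $y(w_0)=0$, a uniform prior and the uniform behavior policy. Then $\sigma=|x-1/3|+y$ and
$$G_n(w)-G_n(w_0)=\alpha_ny(w)-n^{-1/2}z_n\big(x(w)-\tfrac13\big).$$
Here $\alpha_n=3\,\#\text{quits}/n=1+O_P(n^{-1/2})$, and $z_n=3(\#\text{wins}-\#\text{losses})/\sqrt n$ converges in law to $N(0,3)$.

**Example 5.2 (Every exponent occurs).** On a small interval around zero let $x=1/3+w^{2k}$ and $y=w^{2l}$, with $1\le k\le l$. Then $\theta=k/l$. Together with Example 5.4, this realizes every rational $\theta\in[0,1]$, and so every rational power $\kappa\in(0,1/2]$.

**Example 5.3 (A random coefficient of $\log n$).** On a small ball in $\mathbb R^d$ let $x=1/3+|w|^2$ and $y=|w|^8$. The minimizer is unique, $\lambda=d/8$ and $\kappa=1/3$. Substituting $|w|^2=n^{-1/6}u$ turns the normalized evidence into a constant multiple of
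$$n^{-d/12}\int_{0\le u\le Cn^{1/6}}\exp\big(-\beta n^{1/3}(\alpha_nu^4-z_nu)\big)\,u^{d/2-1}\,du.$$
The polynomial in the exponent has a nondegenerate interior minimum when $z_n>0$, and an endpoint minimum when $z_n<0$. Laplace's method gives
$$F_{n,\beta}(U)-n\beta G_n(w_0)=O_P(1)+\begin{cases}-3\beta(z_n/4)^{4/3}n^{1/3}+\frac{d+2}{12}\log n,&z_n>0,\\[2pt] \frac d4\log n,&z_n<0.\end{cases}$$
For $d=10$ the LLC is $5/4$, but the coefficient of $\log n$ is $1$ or $5/2$, each with limiting probability $1/2$. Letting $d\to\infty$ shows that the factor $1-\kappa$ in part (3) is best possible for $\kappa=1/3$.

### 5.3 Simplicity Bias and LLC Estimation

Formula (2) suggests that the posterior prefers the simpler of two phases with equal regret. This preference can be reversed.

**Example 5.4.** Let parameter space consist of two disjoint copies $U_1,U_2$ of a small cube $[-h,h]^d$, with $d\ge3$.

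- On $U_1$ put $x=1/3$ and $y=w_1^2$. Then $\lambda=1/2$ and $\theta=1$.
- On $U_2$ put $x=1/3+w_d$ and $y=w_1^2+\dots+w_{d-1}^2$. Then $\lambda=(d-1)/2$ and $\theta=0$.

The two centers represent the same optimal policy. Both integrals factor over coordinates, giving
$$F_{n,\beta}(U_2)-F_{n,\beta}(U_1)=-\beta h|z_n|\sqrt n+\tfrac{d-1}2\log n+O_P(1).$$
The posterior mass of the more complex phase $U_2$ therefore tends to one in probability. That phase can follow the luck in the data at no cost in regret.

Part (4) also limits LLC estimation from a fixed data set. If $\theta<1/2$, the usual choice $\beta=1/\log n$ (Watanabe, 2013) gives a large negative estimate with probability bounded away from zero, even at a global minimum. Any choice with $n^{-1}\ll\beta\ll n^{-1/2}$ is consistent for every $\theta$. The failure does not concern estimators that target $Z^0$ using fresh rollouts, such as the one in the experiments of Elliott et al.

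## 6 Discussion

### 6.1 Related Work

The closest result beyond relative finite variance is that of Nagayasu and Watanabe (2020). They assume i.i.d. data, finitely many optimal distributions, and the variance condition near each one. They obtain a $\sqrt n$ term and a random choice among the learning coefficients of these distributions. Formula (4) also covers continua of optimal distributions and degenerate isolated minima. In Example 5.3 with $d=10$, neither coefficient of $\log n$ is the learning coefficient of a minimizer.

The inequality $\sigma^2\le CK^{2\theta}$ is a Bernstein, or margin, condition (Mammen and Tsybakov, 1999; Bartlett and Mendelson, 2006). The upper bound in part (2) corresponds to the familiar rate $n^{-1/(2-2\theta)}$ from that literature. Wang and Yang (2026) combine SLT with PAC-Bayes bounds under a Bernstein condition corresponding to $\theta\ge1/2$.

Our geometric tools are due to Lion and Rolin (1997), Comte, Lion and Rolin (2000), and Cluckers and Miller (2011). Comparing the evidence with $Z^0$ at nearby temperatures is an idea of Watanabe's, also used by Elliott et al. Lemma A.6 is a qualitative version, for hypersurfaces, of the delocalization of controlled martingales studied by Gurel-Gurevich, Peres and Zeitouni (2014) and Armstrong and Zeitouni (2016). Lemma A.8 is in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987).

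### 6.2 Open Questions

The proof shows that the $\lambda_j$ exist, but gives no practical way to compute them for a large network. On infinite sample spaces we prove the analogue of (4) only for a fixed behavior policy, and we do not prove that its coefficients take finitely many values. We do not treat vanishing exploration. Finally, our results describe the posterior, and its relation to the distribution of SGD iterates remains open.

## 7 Conclusion

The free energy of a finite decision problem has an asymptotic expansion at every local minimum, whatever the transition function. When $\theta\ge1/2$, the posterior trades regret against the LLC. When $\theta<1/2$, the ability of a phase to fit sampling noise contributes a power of $n$, which can outweigh any fixed difference in complexity.

## A Singular Learning Theory without a Variance Condition

This appendix proves Theorem 4.2 and its extension to infinite sample spaces. The letters $c,C$ denote positive constants that may change from line to line.

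### A.1 A Unified Setting

Keep $U$ and $\varphi$ as in Assumption 3.1, so that $\int_U\varphi\le1$. Let $(\mathcal T,\nu)$ be a $\sigma$-finite measure space. Given $\mathcal F_{i-1}$, let $\tau_i$ have a positive density $b_i$. Let $\ell(w,\tau)$ be real and measurable with $\ell(w_0,\cdot)=0$. Suppose that $K=G-G(w_0)\ge0$ and $K_n=G_n-G_n(w_0)$ have the form
$$K(w)=\int\ell(w,\tau)\,d\nu,\qquad K_n(w)=\frac1n\sum_{i=1}^n\frac{\ell(w,\tau_i)}{b_i(\tau_i)}.$$
Define $\theta$ using $\sigma(w)=\int|\ell(w,\tau)|\,d\nu$.

In RL we take $\ell=g\,(q_w-q_{w_0})$. In supervised learning with true density $q$ we take $b_i=q$ and $\ell=q\log(p_{w_0}/p_w)$. We consider two cases.

- **(F)** $\mathcal T$ is finite, $\nu$ is counting measure, each $\ell(\cdot,\tau)$ is continuous and subanalytic, and $b_i\ge b_{\min}$.
- **(A$_s$)**, for $s\ge4$. The functions $\ell(\cdot,\tau)$ extend holomorphically, and measurably in $\tau$, to one open neighborhood $\Omega\subset\mathbb C^d$ of $U$. There $|\ell(\cdot,\tau)|\le B(\tau)$, where $\int B^sb_i^{1-s}\,d\nu\le C$ almost surely for all $i$.

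Theorem 4.2 falls under (F). Condition (A$_s$) is the analogue of Watanabe's $L^s$-analyticity.

**Theorem A.1.**

(i) Under (A$_4$), parts (2) and (4) of Theorem 4.2 hold, and formula (2) holds if and only if $\theta\ge1/2$.

(ii) Assume (A$_s$) with $s>4$, and let all $b_i$ equal one deterministic density. Let $\mathcal H$ be the Hilbert space of Lemma A.3. There are Borel functions $\lambda_*:\mathcal H\to\mathbb Q_{\ge0}$, $m_*:\mathcal H\to\mathbb Z_{\ge1}$ and $c_*:\mathcal H\times(0,\infty)\to(0,\infty)$ such that, for fixed $\beta>0$,
$$F_{n,\beta}(U)=n\beta G_n(w_0)-\beta\Delta_n+\lambda_*(\gamma_n)\log n-(m_*(\gamma_n)-1)\log\log n-\log c_*(\gamma_n,\beta)+o_P(1).$$
Here the $\gamma_n$ are centered Gaussian elements of $\mathcal H$, defined on an extension of the probability space. They all have the same law, and $\|\sqrt n(K-K_n)-\gamma_n\|=o_P(n^{-1/4})$.

### A.2 Subanalytic Preliminaries

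Sets and functions defined by first-order formulas from subanalytic ones are subanalytic. This includes maxima and limits. A *constructible* function is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. Its absolute value has a subanalytic upper bound, because $|\log h|\le h+1/h$. We use three known results.

**(S1) Puiseux expansion with parameters.** Let $h$ be subanalytic on $X\times(0,1)$. There is an integer $p\ge1$ such that, for each $x$ and all small $t$, either $h(x,t)=0$, or $h(x,t)$ is $t^{r(x)}$ times a convergent power series in $t^{1/p}$ with nonzero constant term. The function $r$ takes finitely many rational values. Both $r$ and the coefficients are subanalytic.

This is the preparation theorem applied to the cylinders that meet $t=0$ in their closure (Lion and Rolin, 1997; Cluckers and Miller, 2011, Theorem 2.4 and Lemma 2.6). It implies that subanalytic functions of one variable grow at most polynomially. Applied to the modulus of continuity, it shows that continuous subanalytic functions on $U$ are Hölder.

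**(S2) Integration.** If $h(x,w)$ is subanalytic and integrable in $w$ for each $x$, then $\int h(x,w)\,dw$ is constructible (Comte, Lion and Rolin, 2000; Cluckers and Miller, 2011, Theorem 1.3).

**(S3) Cell decomposition.** The domain of finitely many constructible functions has a finite cylindrical decomposition into $C^2$ cells, on each of which every function is continuous and has constant sign. This is cell decomposition in the o-minimal structure $\mathbb R_{\rm an,exp}$ (van den Dries and Miller, 1996, §4).

### A.3 Control of the Error Terms

In case (A$_s$), fix an open set $\Omega'$ with $U\subset\Omega'\Subset\Omega$. Let $\mathcal B$ be the real Hilbert space of square-integrable holomorphic functions on $\Omega'$ that are real on $U$ and vanish at $w_0$. Its norm controls values and derivatives on compact subsets of $\Omega'$.

**Lemma A.2.** For any sequence $(e_j)$ in $\mathcal B$ there are $k$ and $C$ such that every $\psi$ in its closed span satisfies
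$$|\psi(w)-\psi(w')|\le C\|\psi\|\max_{j\le k}|e_j(w)-e_j(w')|\qquad(w,w'\in U).$$

*Proof.* We use Cartan's theorem on division with bounds (Gunning and Rossi, 1965, §II.D). Given holomorphic germs $h_1,\dots,h_k$ at a point and a neighborhood $O$ of it, there are a smaller neighborhood $O'$ and a constant $C$ with the following property. Every bounded holomorphic $h$ on $O$ whose germ lies in the ideal $(h_1,\dots,h_k)$ equals $\sum a_jh_j$ on $O'$, with $|a_j|\le C\sup_O|h|$.

At each point of $U\times U$ the ring of germs is Noetherian. So finitely many of the functions $h_j(w,w')=e_j(w)-e_j(w')$ generate the same ideal as all of them. Cartan's theorem gives the inequality near that point for finite linear combinations $\psi$. It extends to the closed span by continuity. Finally, cover $U\times U$ by finitely many such neighborhoods. ∎

**Lemma A.3.** In either case there is a separable Hilbert space $\mathcal H$, whose elements define continuous subanalytic functions on $U$ vanishing at $w_0$, with the following properties.

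(a) $K\in\mathcal H$, and $X_i=K-\ell(\cdot,\tau_i)/b_i(\tau_i)$ are martingale differences in $\mathcal H$ with $\mathbb E\|X_i\|^4\le C$.

(b) For some $a>0$, $|\psi(w)-\psi(w')|\le C\|\psi\|\,|w-w'|^a$ for all $\psi\in\mathcal H$.

(c) $|\psi(w)|\le C\|\psi\|\sigma(w)$ for all $\psi\in\mathcal H$. Moreover $c\tilde\sigma\le\sigma\le C\tilde\sigma$ for a continuous subanalytic function $\tilde\sigma$.

*Proof.* In case (F), take the span of the functions $\ell(\cdot,\tau)$ with any inner product, and take $\tilde\sigma=\sigma$.

In case (A$_s$), Hölder's inequality gives $\int B\,d\nu<\infty$. Let $\mathcal H\subset\mathcal B$ be the closure of the set of integrals $\int\ell(\cdot,\tau)u(\tau)\,d\nu$ with $u$ real and bounded. A vector orthogonal to $\mathcal H$ is orthogonal to $\ell(\cdot,\tau)$ for almost every $\tau$. By separability, $\ell(\cdot,\tau)\in\mathcal H$ almost everywhere. Since $\|\ell(\cdot,\tau)\|\le CB(\tau)$, (a) follows. Cauchy's estimates give (b).

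For (c), choose a dense sequence $(e_j)$ of such integrals, apply Lemma A.2 with $w'=w_0$, and set $\tilde\sigma=\max_{j\le k}|e_j|$. Then $|\psi|\le C\|\psi\|\tilde\sigma$. The form of the $e_j$ gives $\tilde\sigma\le C\sigma$. Taking $\psi=\ell(\cdot,\tau)$ and integrating over $\tau$ gives $\sigma\le C\tilde\sigma$. ∎

Put
$$\zeta_n=\sqrt n\,(K-K_n)=n^{-1/2}\sum_{i\le n}X_i.$$
Martingale differences are orthogonal, so $\mathbb E\|\zeta_n\|^2\le C$. By Cauchy–Schwarz and Lemma A.3(c),
$$\sigma(w)^2\le\int\frac{\ell(w,\tau)^2}{b_i(\tau)}\,d\nu\le C\sigma(w)^2.\tag{6}$$
This identifies relative finite variance with $\theta\ge1/2$.

**Lemma A.4.**

(a) The exponent $\theta$ exists and is rational. If $\theta<1$, then for every small $\epsilon>0$ some $w\in U$ has $K(w)\le\epsilon$ and $\sigma(w)\ge c\epsilon^\theta$. Finally, $\theta>0$ if and only if $\sigma$ vanishes on $K^{-1}(0)$.

(b) There is $L_0>0$ such that, for $H\in\mathcal H$ and $0<\epsilon\le1$,
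$$\varphi\{H-\min_UH\le\epsilon\}\ge c\Big(\frac{\epsilon}{1+\|H\|}\Big)^{L_0},$$
where $\varphi\{\cdot\}$ denotes prior mass in $U$.

*Proof.* (a) The function $\omega(\epsilon)=\max\{\tilde\sigma(w):K(w)\le\epsilon\}$ is bounded and subanalytic. The bound $\sigma\le CK^\vartheta$ is equivalent to $\omega(\epsilon)=O(\epsilon^\vartheta)$ as $\epsilon\to0$. If $\omega$ vanishes near zero, then $\theta=1$. Otherwise (S1) gives $\omega(\epsilon)\sim c\epsilon^r$ with $r\ge0$ rational, and $\theta=\min(r,1)$. By compactness, $\omega(\epsilon)\to0$ exactly when $\tilde\sigma$ vanishes on $K^{-1}(0)$.

(b) The function
$$\varrho(r)=\min_{w\in U}\ \max_{|v-w|\le r}\operatorname{dist}(v,\mathbb R^d\setminus U)$$
is subanalytic. It is positive because $U$ is compact and is the closure of its interior. By (S1) it is bounded below by a power of $r$ near zero. For each $w\in U$, the points of $U$ within distance $2r$ of $w$ include a ball of radius $\min(r,\varrho(r))$. Take $w$ to minimize $H$, take $r=c(\epsilon/(1+\|H\|))^{1/a}$, and use Lemma A.3(b). ∎

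Let $0\le\vartheta\le\theta$ with $\vartheta<1$. For $\psi\in\mathcal H$ and $t>0$, Lemma A.3(c) and Young's inequality give
$$t|\psi|\le Ct\|\psi\|K^\vartheta\le\tfrac12K+C'(t\|\psi\|)^{1/(1-\vartheta)}.\tag{7}$$
For $t=n^{-1/2}$ we have $t^{1/(1-\theta)}=n^{\kappa-1}$.

### A.4 Laplace Integrals in Families

For $\psi\in\mathcal H$ and $t>0$ define
$$M(\psi,t)=\max_U(t\psi-K),\qquad D_{\psi,t}=\frac{K-t\psi+M(\psi,t)}{t^2},\qquad I(\psi,t,\beta)=\int_Ue^{-\beta D_{\psi,t}}\varphi\,dw.$$
The function $D_{\psi,t}$ has minimum zero. Write $\Lambda=\log t^{-2}$, which exceeds $1$ for $t<1/2$.

**Proposition A.5.** Let $E$ be a Euclidean space, possibly $\{0\}$, and let $\xi\mapsto\psi_\xi$ be an affine map $E\to\mathcal H$. There are finitely many disjoint open sets $\mathcal C_j$ whose union has as complement a finite union of $C^2$ submanifolds of positive codimension, and for which the following hold as $t\to0$.

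(a) There are $\lambda_j\in\mathbb Q_{\ge0}$, $m_j\in\mathbb Z_{\ge1}$ and continuous $c_j>0$ such that, locally uniformly on $\mathcal C_j\times(0,\infty)$,
$$\frac{I(\psi_\xi,t,\beta)}{t^{2\lambda_j}\Lambda^{m_j-1}}\to c_j(\xi,\beta).$$

(b) There are a finite set $\mathcal R\subset\mathbb Q_{>0}$ and functions $A_r$, continuous on each $\mathcal C_j$, such that, locally uniformly on $\mathcal C_j$,
$$t^{-2}M(\psi_\xi,t)=\sum_{r\in\mathcal R}A_r(\xi)t^{-2r}+O(1).$$

Taking $E=\{0\}$ and $\psi_0=0$ establishes (1) for subanalytic $K$.

*Proof.* For $x=(\xi,y)\in E\times(0,\infty)$ let $V(x,t)=\varphi\{D_{\psi_\xi,t}\le y\}$. This is constructible by (S2), is nondecreasing in $y$, and lies in $[0,1]$. By Fubini's theorem,
$$I(\psi_\xi,t,\beta)=\int_0^\infty\beta e^{-\beta y}V(\xi,y,t)\,dy.\tag{8}$$

*Step 1: expanding the volume.* Fix an integer $L>2L_0$. By (S1), each argument of a logarithm occurring in $V$ has the form $a(x)t^{r(x)}u(x,t)$, where $a>0$ and $u\to1$ as $t\to0$. The function $\log u$ is subanalytic where $1/2\le u\le2$. Hence, for $t$ below a positive subanalytic threshold depending on $x$,
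$$V(x,t)=\sum_id_i(x)\Lambda^{l_i}h_i(x,t).$$
The sum is finite, the $d_i$ are constructible and the $h_i$ are subanalytic.

Truncate the Puiseux series of each $h_i$ after the terms of order at most $L+1$. Below another subanalytic threshold, each error is at most $t^{L+1}$. Since $t\Lambda^{l_i}$ is bounded on $(0,1/2)$, we obtain
$$\Big|V(x,t)-\sum_{r,l}v_{r,l}(x)\,t^r\Lambda^l\Big|\le\frac{t^L}{\rho(x)}\quad\text{for }t<\rho(x),\qquad\sum_{r,l}|v_{r,l}(x)|\le\frac1{\rho(x)}.\tag{9}$$
Here the sum is finite, the $v_{r,l}$ are constructible, and $\rho$ is subanalytic with values in $(0,1/2]$. We have shrunk $\rho$ to absorb subanalytic upper bounds for the constructible coefficients.

*Step 2: choosing the chambers.* Apply (S3) to $\rho$ and the $v_{r,l}$. Let the $\mathcal C_j$ be the open cells of the induced decomposition of $E$, and fix one. The cells above it are finitely many graphs and the open bands they bound. The top band is $\{y>y_0(\xi)\}$, with $y_0$ continuous.

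For fixed $x$ and small $t$, Lemma A.4(b) gives $V(x,t)\ge c(x)t^{2L_0}$. So some coefficient with $r\le2L_0$ is nonzero on the top band. Let $e(t)=t^{r_0}\Lambda^{l_0}$ be the asymptotically largest monomial whose coefficient $v=v_{r_0,l_0}$ is nonzero there. Then $r_0<L$. Since $0\le V\le1$, we have $r_0\ge0$, and $v>0$ on the top band. By monotonicity in $y$, no larger monomial has a nonzero coefficient on a lower band. Set $\lambda_j=r_0/2$ and $m_j=l_0+1$.

Let $\xi_k\to\xi\in\mathcal C_j$ and $t_k\to0$. For all but finitely many $y$, the point $(\xi,y)$ lies in an open band. For those $y$, (9) gives
$$V(\xi_k,y,t_k)/e(t_k)\to v(\xi,y).\tag{10}$$

*Step 3: domination.* Let $Q\subset\mathcal C_j$ be a closed ball around $\xi$, and choose $Y>\max_Qy_0$. On $[Y,\infty)$ the function $y\mapsto\max_{\xi'\in Q}1/\rho(\xi',y)$ is continuous and subanalytic, so it is polynomially bounded.

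Take $x\in Q\times[Y,\infty)$ and $t<1/2$. If $t<\rho(x)$, then (9) gives $V\le Ce(t)/\rho(x)$. If $t\ge\rho(x)$, then $V\le1\le e(t)\rho(x)^{-r_0}$. Using monotonicity for $y<Y$, we conclude that
$$V(\xi',y,t)\le C(1+y)^Ce(t)\qquad(\xi'\in Q,\ y>0,\ t<1/2).$$

Now let $\beta_k\to\beta>0$. By (8), (10) and dominated convergence,
$$I(\psi_{\xi_k},t_k,\beta_k)/e(t_k)\to c_j(\xi,\beta):=\int_0^\infty\beta e^{-\beta y}v(\xi,y)\,dy\in(0,\infty).$$
Convergence along all such sequences implies that $c_j$ is continuous and that the convergence is locally uniform. This proves (a).

For (b), apply (S1) to the subanalytic function $t^{-2}M(\psi_\xi,t)$ and keep the negative powers of $t$. The error is at most $1/\rho'(\xi)$ for $t<\rho'(\xi)$, where $\rho'$ is positive and subanalytic. Include $\rho'$ and the coefficients $A_r$ among the functions decomposed in Step 2. ∎

### A.5 The Overfitting Gain and the Expected Total Loss

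We prove parts (2) and (4) of Theorem 4.2 and the equivalence in part (3). The arguments apply under (F) and under (A$_4$), so they also prove Theorem A.1(i). Write $N=n\beta$ and $\tilde Z_n(N)=\int_Ue^{-NK_n}\varphi\,dw$, so that
$$F_{n,\beta}(U)=NG_n(w_0)-\log\tilde Z_n(N).$$

*Proof of part (2).* We have $\Delta_n=\max_U(\sqrt n\,\zeta_n-nK)$. If $\theta=1$, then $K_n\ge(1-Cn^{-1/2}\|\zeta_n\|)K$, which is non-negative with probability tending to one. If $\theta<1$, then (7) gives $\Delta_n\le C\|\zeta_n\|^{1/(1-\theta)}n^\kappa$.

For the lower bound, let $\epsilon_n=\delta n^{\kappa-1}$, with $\delta>0$ to be chosen. Lemma A.4(a) gives deterministic points $v_n$ with $K(v_n)\le\epsilon_n$ and $\sigma(v_n)\ge c\epsilon_n^\theta$. In particular $K(v_n)/\sigma(v_n)\to0$.

Let $Y=\zeta_n(v_n)/\sigma(v_n)$, which is centered. By (6), $\mathbb EY^2\ge1/2$ for large $n$. By Lemma A.3 and Burkholder's inequality, $\mathbb EY^4\le C$. Hölder's inequality then gives
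$$2\,\mathbb EY_+=\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge c.$$
The Paley–Zygmund inequality for $Y_+$ yields $\mathbb P(Y\ge c)\ge c$. On this event,
$$\Delta_n\ge c\sqrt n\,\epsilon_n^\theta-n\epsilon_n=(c\delta^\theta-\delta)\,n^\kappa.$$
The constants do not depend on $\delta$, so the coefficient is positive for small $\delta$. ∎

Next let $f(u)=-\log\int_Ue^{-u(K_n-\min K_n)}\varphi\,dw$. This function is concave and nondecreasing, with $f(0)\ge0$. For $N\ge1$, Lemma A.4(b) with $\epsilon=1/N$ gives
$$0\le Nf'(N)\le f(N)\le L_0\log N+O_P(1).$$
Consequently, whenever $N\to\infty$,
$$-\log\tilde Z_n(N)=-\beta\Delta_n+O_P(\log N),\qquad\hat\lambda_n=-\beta\Delta_n+O_P(\log N).\tag{11}$$

*Proof of the equivalence in part (3).* If $\theta\ge1/2$, then (7) with $\vartheta=1/2$ gives $n|K_n-K|\le nK/2+C\|\zeta_n\|^2$. Therefore
$$e^{-C\beta\|\zeta_n\|^2}Z^0(3N/2)\le\tilde Z_n(N)\le e^{C\beta\|\zeta_n\|^2}Z^0(N/2),$$
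and formula (2) follows from (1). If $\theta<1/2$, then $\kappa>0$. Part (2) and (11) show that $\log\tilde Z_n(N)$ is not $O_P(\log n)$, so formula (2) fails. ∎

*Proof of part (4).* Put $\eta_n=C\|\zeta_n\|n^{-1/2}N^{1-\theta}$. Then
$$N|K_n-K|\le\eta_n(NK)^\theta\le\eta_n(1+NK).$$
If $\theta=1$, then $\eta_n=o_P(1)$. If $\theta<1$, then $\eta_n=C\|\zeta_n\|(\beta n^\kappa)^{1-\theta}$, which is $o_P(1)$ when $\beta n^\kappa\to0$. For fixed $u>0$ and $\eta_n<1$,
$$e^{-u\eta_n}Z^0\big(uN(1+\eta_n)\big)\le\tilde Z_n(uN)\le e^{u\eta_n}Z^0\big(uN(1-\eta_n)\big).$$
By (1), $\tilde Z_n(uN)/Z^0(uN)\to1$ in probability. Taking $u=1$ gives the claim about the free energy.

The convex functions $h_n(u)=\log\tilde Z_n(uN)-\log\tilde Z_n(N)$ thus converge in probability to $-\lambda\log u$ for each $u$. Since $\hat\lambda_n=-h_n'(1)$, convexity gives
$$-h_n(1+\epsilon)/\epsilon\le\hat\lambda_n\le h_n(1-\epsilon)/\epsilon.$$
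Letting $n\to\infty$ and then $\epsilon\to0$ shows that $\hat\lambda_n\to\lambda$ in probability.

Finally, suppose $\beta n^\kappa/\log n\to\infty$. Then
$$\log N=\log(\beta n^\kappa)+(1-\kappa)\log n=o(\beta n^\kappa).$$
The last claim follows from (11) and part (2). ∎

### A.6 Free Energy Asymptotics for Adaptive Experience

Under adaptive sampling the noise may have no limit law, and its subsequential limits need not be Gaussian. The following lemma replaces the central limit theorem.

**Lemma A.6.** Let $S_n=Y_1+\dots+Y_n$ be a martingale in a Euclidean space $E$. Suppose that $|Y_i|\le B$ and that $\mathbb E[\langle v,Y_i\rangle^2\mid\mathcal F_{i-1}]\ge|v|^2$ for all $v\in E$. Then every subsequential limit law $\mu$ of $S_n/\sqrt n$ gives mass zero to every $C^2$ submanifold of positive codimension.

*Proof. Step 1: a large move in any direction is possible.* We claim that for each $L>0$ there is $p>0$ such that, for all large $l$, all $i$ and every $\mathcal F_i$-measurable unit vector $v$,
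$$\mathbb P\big(\langle v,S_{i+l}-S_i\rangle\ge(L+1)\sqrt l\ \big|\ \mathcal F_i\big)\ge p.\tag{12}$$
Let $T=\exp(u\langle v,S_{i+l}-S_i\rangle/\sqrt l)$ with $u>0$ fixed. For $|z|\le1$ we have $1+z+z^2/4\le e^z\le1+z+z^2$. Conditioning one step at a time gives, for large $l$,
$$\mathbb E[T\mid\mathcal F_i]\ge e^{u^2/8},\qquad\mathbb E[T^2\mid\mathcal F_i]\le e^{4u^2B^2}.$$
By Paley–Zygmund, $T\ge\frac12e^{u^2/8}$ with conditional probability at least $\frac14e^{-4u^2B^2}$. Choosing $u$ with $u/8-(\log2)/u\ge L+1$ proves (12).

*Step 2: there are many chances to leave a hypersurface.* The submanifold is covered by countably many sets $\{h=0\}$, where $h$ is $C^2$ on $E$ with $1\le|\nabla h|\le C$ and $|\nabla^2h|\le C$. Indeed, it lies locally in the graph of a $C^2$ function, which we may cut off to have compact support. Fix one such $h$.

Put $n_k=n-\lfloor4^{-k}n\rfloor$ and $x_k=S_{n_k}/\sqrt n$. For fixed $k\ge1$ and large $n$,
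$$4^{-k}n\le n_k-n_{k-1}\le4^{1-k}n.$$
Let $v$ be the unit vector along $\pm\nabla h(x_{k-1})$, with the sign chosen so that $\pm h(x_{k-1})\ge0$. Whenever $\langle v,x_k-x_{k-1}\rangle\ge0$, Taylor's theorem gives
$$|h(x_k)|\ge\langle v,x_k-x_{k-1}\rangle-C|x_k-x_{k-1}|^2.$$
By (12), the inner product is at least $(L+1)2^{-k}$ with conditional probability at least $p$. By Markov's inequality, the quadratic term exceeds $2^{-k}$ with conditional probability at most $C2^{-k}$. So there is $k_0=k_0(L)$ such that, for each fixed $k>k_0$ and large $n$,
$$\mathbb P\big(|h(x_k)|\ge L2^{-k}\ \big|\ \mathcal F_{n_{k-1}}\big)\ge p/2.\tag{13}$$

*Step 3: returning is unlikely.* Fix an integer $q$. Except with probability at most $(1-p/2)^q$, the event in (13) occurs for some $k\in(k_0,k_0+q]$. Condition on the history up to time $n_k$ for the first such $k$. Since
$$\mathbb E\big[|h(S_n/\sqrt n)-h(x_k)|^2\ \big|\ \mathcal F_{n_k}\big]\le C4^{-k},$$
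Chebyshev's inequality gives $|h(S_n/\sqrt n)|\ge L2^{-k-1}$, except with conditional probability $C/L^2$. Here $C$ does not depend on $L$ or $q$. The portmanteau theorem now gives
$$\mu\{h=0\}\le\mu\{|h|<L2^{-k_0-q-1}\}\le(1-p/2)^q+C/L^2.$$
Let $q\to\infty$ and then $L\to\infty$. ∎

*Proof of Theorem 4.2(1).* Let $P$ be the orthogonal projection of $\mathbb R^{\mathcal T}$ onto $E$, and let $\mathbf e_\tau$ be the standard basis vectors. Put $Y_i=-P\mathbf e_{\tau_i}/b_i(\tau_i)$. These vectors have norm at most $1/b_{\min}$ and conditional mean $-P\mathbf 1=0$. For $v\in E$,
$$\mathbb E[\langle v,Y_i\rangle^2\mid\mathcal F_{i-1}]=\sum_\tau\frac{v(\tau)^2}{b_i(\tau)}\ge|v|^2.$$
By (3), $a_n\xi_n=S_n/\sqrt n$. Also $a_n=1+O_P(n^{-1/2})$, since $n(a_n-1)$ is a martingale with bounded increments. So $(\xi_n)$ is tight and has the same subsequential limit laws as $S_n/\sqrt n$.

Apply Proposition A.5 to $\psi_\xi=\sum_\tau\xi(\tau)\ell(\cdot,\tau)$. By Lemma A.6, every limit law of $(\xi_n)$ is carried by the open set $\mathcal C=\bigcup_j\mathcal C_j$.

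It follows that for each $\epsilon>0$ some compact $Q\subset\mathcal C$ satisfies $\liminf_n\mathbb P(\xi_n\in Q)\ge1-\epsilon$. Otherwise, take increasing compact sets $Q_k\subset\mathcal C$ whose interiors exhaust $\mathcal C$, and indices $n_k\to\infty$ with $\mathbb P(\xi_{n_k}\in Q_k)<1-\epsilon$. Any limit law of $(\xi_{n_k})$ would then give $\mathcal C$ mass at most $1-\epsilon$.

With $t=n^{-1/2}$, equation (3) gives $K_n=a_n(K-t\psi_{\xi_n})$. Hence
$$F_{n,\beta}(U)=n\beta G_n(w_0)-\beta\Delta_n-\log I(\psi_{\xi_n},t,a_n\beta),\qquad\Delta_n=a_nt^{-2}M(\psi_{\xi_n},t).$$
Formula (4) follows from Proposition A.5(a), applied on $Q\times[\beta/2,2\beta]$.

Since $t^{-2}M(\psi_{\xi_n},t)=O_P(\sqrt n)$, the factor $a_n$ changes $\Delta_n$ by only $O_P(1)$. Formula (5) therefore follows from Proposition A.5(b). By (7), $t^{-2}M(\psi_\xi,t)=O(1+n^\kappa)$ for each $\xi$, so $A_r=0$ for $r>\kappa$. ∎

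*End of the proof of Theorem 4.2(3).* Fix $\xi\in\mathcal C_j$, and write $D=D_{\psi_\xi,t}$ with $t=n^{-1/2}$.

If $\theta\ge1/2$, then (7) gives $nK/2-C\le D\le3nK/2+C$. Comparison with (1) shows that $(\lambda_j,m_j)=(\lambda,m)$.

If $\theta<1/2$, then (7) and $M\ge0$ give $D\ge nK/2-Cn^\kappa$. Since $D\ge0$,
$$D\ge n^{-\kappa}D\ge n^{1-\kappa}K/2-C.$$
Thus $I(\psi_\xi,t,1)\le CZ^0(n^{1-\kappa}/2)$, and $\lambda_j\ge(1-\kappa)\lambda$. ∎

### A.7 Infinite Sample Spaces

Assume the hypotheses of Theorem A.1(ii). The space $\mathcal H$ may be infinite dimensional, so Proposition A.5 gives no uniformity over all noise directions. We instead couple the noise to a Gaussian of fixed law, and show that an error of size $o(n^{-1/4})$ is harmless.

The $X_i$ are now i.i.d. Let $\gamma$ be the centered Gaussian element of $\mathcal H$ with the covariance of $X_1$.

**Lemma A.7.** On an extension of the probability space there are $\gamma_n$, each with the law of $\gamma$, such that $\|\zeta_n-\gamma_n\|=o_P(n^{-1/4})$.

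*Proof.* We use Theorem 1.1 of Zhai (2018). For $n$ i.i.d. centered vectors in $\mathbb R^k$ of norm at most $b$, the normalized sum is within $5\sqrt k\,b(1+\log n)/\sqrt n$ of the Gaussian with the same covariance, in the Wasserstein distance $W_2$.

Partition $\Omega'$ into finitely many measurable pieces, each inside a polydisc whose concentric double lies in $\Omega$. On each piece, approximate a holomorphic function by its Taylor polynomial of degree $O(\log n)$. Let $P_n$ be the orthogonal projection of $L^2(\Omega')$ onto these piecewise polynomials. It has rank $O((\log n)^d)$, and Cauchy's estimates give
$$\|\psi-P_n\psi\|\le n^{-1}\sup_\Omega|\psi|$$
for every bounded holomorphic $\psi$ on $\Omega$.

The variable $B_i=\sup_\Omega|X_i|$ lies in $L^s$. Let $X_i'$ be $P_nX_i\,\mathbf 1[B_i\le n^{1/s}]$ minus its mean. Then
$$\|X_i'\|\le Cn^{1/s},\qquad\mathbb E\|X_i-X_i'\|^2\le Cn^{2/s-1}.$$
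So the normalized sums of the $X_i$ and of the $X_i'$ are within $Cn^{1/s-1/2}$ in $W_2$. The corresponding Gaussians are equally close: couple them as the Gaussian with the covariance of the pair $(X_1,X_1')$. Zhai's theorem applied to the $X_i'$ now gives
$$W_2(\zeta_n,\gamma)\le Cn^{1/s-1/2}(\log n)^{1+d/2}=o(n^{-1/4}),$$
because $s>4$. Take a coupling that realizes this bound. ∎

**Lemma A.8.** Let $D=D_{\gamma_n,n^{-1/2}}$. There is $\epsilon_n=o_P(1)$ such that, on the event $\epsilon_n<1$,
$$(1-\epsilon_n)D-\epsilon_n\le n\big(K_n-\min_UK_n\big)\le(1+\epsilon_n)D+2\epsilon_n\quad\text{on }U.$$

*Proof.* Diagonalize the covariance to write $\gamma_n=\sum_jz_je_j$, with orthogonal $e_j\in\mathcal H$ and independent standard normal $z_j$. Almost surely $\zeta_n$ and $\gamma_n$ lie in the closed span of the $e_j$. Let $k$ be given by Lemma A.2 for this sequence.

Put $\Phi(\psi)=\max_U(\psi-\sqrt nK)$ and $h=n^{-1/4}$. For $j\le k$ define
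$$T_j=h^{-2}\big(\Phi(\gamma_n+he_j)+\Phi(\gamma_n-he_j)-2\Phi(\gamma_n)\big)\ge0.$$
As a function of $z_j$ alone, $\Phi(\gamma_n)$ is convex with Lipschitz constant $\sup_U|e_j|$. The Lebesgue integral of $T_j$ over $z_j\in\mathbb R$ equals the total increase in slope, which is at most $2\sup_U|e_j|$. The normal density is bounded, so $\mathbb ET_j\le C$ uniformly in $n$.

Let $\hat w$ be a zero of $D$. For every $w$ we have $\gamma_n(w)-\sqrt nK(w)=\Phi(\gamma_n)-h^2D(w)$. Hence, for either sign,
$$\Phi(\gamma_n\pm he_j)\ge\Phi(\gamma_n)-h^2D(w)\pm he_j(w),\qquad\Phi(\gamma_n\mp he_j)\ge\Phi(\gamma_n)\mp he_j(\hat w).$$
Adding these inequalities gives
$$|e_j(w)-e_j(\hat w)|\le h\big(D(w)+T_j\big).$$

Apply Lemma A.2 to $\psi=\zeta_n-\gamma_n$. For all $w\in U$,
$$\big|n\big(K_n(w)-K_n(\hat w)\big)-D(w)\big|=\sqrt n\,|\psi(w)-\psi(\hat w)|\le\epsilon_n\big(D(w)+1\big),$$
where $\epsilon_n=Cn^{1/4}\|\psi\|(1+\max_{j\le k}T_j)$. This is $o_P(1)$ by Lemma A.7. When $\epsilon_n<1$, minimizing over $w$ shows that $0\le n(K_n(\hat w)-\min_UK_n)\le\epsilon_n$. The two bounds together give the claim. ∎

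*Proof of Theorem A.1(ii).* For each $\psi\in\mathcal H$, apply Proposition A.5 with $E=\{0\}$ and $\psi_0=\psi$. It gives
$$I(\psi,n^{-1/2},\beta)\sim c_*(\psi,\beta)\,n^{-\lambda_*(\psi)}(\log n)^{m_*(\psi)-1},\tag{14}$$
locally uniformly in $\beta$, with $c_*$ continuous in $\beta$. The functions $\lambda_*$, $m_*$ and $c_*$ are Borel, being successive pointwise limits of expressions in the continuous function $I$.

All the $\gamma_n$ have the same law. Therefore (14) holds in probability with $\psi=\gamma_n$, and it remains true when $\beta$ on the left is replaced by $\beta(1\pm\epsilon_n)$. By Lemma A.8, with probability tending to one, the integral $\int_Ue^{-n\beta(K_n-\min K_n)}\varphi\,dw$ lies between
$$e^{-2\beta\epsilon_n}I\big(\gamma_n,n^{-1/2},\beta(1+\epsilon_n)\big)\quad\text{and}\quad e^{\beta\epsilon_n}I\big(\gamma_n,n^{-1/2},\beta(1-\epsilon_n)\big).$$
The negative logarithm of that integral is $F_{n,\beta}(U)-n\beta G_n(w_0)+\beta\Delta_n$, which proves the theorem. ∎
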